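# A Revealed-Preference Proof of the Hu–Fukushima Theorem on a Class of Multi-Leader-Follower Games

Claude

*Autonomous unpublished manuscript*

**Abstract:** In a multi-leader-follower game, several leaders compete while foreseeing how the followers will react. Hu and Fukushima studied a class with one follower, who solves a strictly convex quadratic program with equality constraints and exchanges bilinear payments with the leaders. Apart from these payments, each leader has a smooth convex problem. They proved that there is at most one equilibrium if the partial gradients of the leaders' own costs form a strictly monotone mapping, and exactly one if this mapping is strongly monotone. In this paper, we give a short proof of both statements for any number of leaders. The follower's response is never computed, and a one-line comparison of two of the follower's choices replaces the matrix analysis. No existence or uniqueness theorem for variational inequalities is quoted. We also show that existence can fail if the follower has an inequality constraint.

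**Keywords:** Multi-leader-follower game · Nash equilibrium problem · variational inequality · revealed preference

**AMS Subject Classification:** 90C33, 91A10, 91A65

## 1 Introduction

The Nash equilibrium problem (NEP) [1] describes players who decide simultaneously, and the Stackelberg game describes a leader who decides before the followers. The multi-leader-follower game combines the two. A standard instance is an electricity market, where firms submit bids and an independent system operator (ISO) then fixes the dispatch. The solution concept is the leader-follower (L/F) Nash equilibrium, at which no leader gains by deviating once the reaction to the deviation is taken into account.

Pang and Fukushima [2] showed that such an equilibrium may fail to exist even in very small games, so positive results need some structure. Hu and Fukushima [3] found a suitable class, in which one follower solves an equality-constrained quadratic program and is coupled bilinearly to the leaders. Their main results [3, Theorems 4.1 and 4.2], written out for two leaders, give uniqueness under strict monotonicity, and existence and uniqueness under strong monotonicity. They later studied a robust version [4] and surveyed the field [5]. Herty, Steffensen and Thünen [6] allowed lower bounds in the follower's problem, in a different model where all leaders pay the same linear function of an explicit response. Cui and Shanbhag [7] observed that a game stays monotone when convex hierarchical terms are added that are either private or common to all players. Hori, Tsuyuguchi and Fukuda [8] treated responses with no closed form. They worked with stationary equilibria, noting that convexity of the leaders' problems is hard to verify without a formula for the response.

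The proof in [3] starts from such a formula. It solves the follower's Karush–Kuhn–Tucker (KKT) system, expresses the leaders' Hessians through a matrix square root and a projection matrix, and shows by a block factorization that part of a Jacobian is positive semidefinite. It then quotes existence and uniqueness theorems for the variational inequality (VI).

In this paper, we show that these calculations can be omitted. We compare the follower's response to a given strategy tuple with the response to the zero tuple. The resulting inequality, (3) below, gives both the convexity of the leaders' problems and the monotonicity of their game. The comparison is the classical revealed-preference argument for the law of supply [9, Section 5.C], and our contribution is to apply it to this theorem. The remaining ideas are known. The reduction to a NEP and a VI follows [3], and uniqueness by monotonicity goes back, for games, to Rosen [10]. For existence we write out the contraction argument of Lions and Stampacchia [11], restricted to a ball as in He and Xu [12].

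Section 2 fixes the terminology and lists the three textbook facts we use. Section 3 describes the game. Section 4 proves the two theorems. Section 5 gives two examples, and Section 6 concludes.

## 2 Preliminaries

Vectors are columns, $T$ denotes transposition, and $\|\cdot\|$ is the Euclidean norm.

### 2.1 Multi-Leader-Follower Games with One Follower

Leader $\nu=1,\dots,N$ chooses $x^\nu\in X^\nu\subseteq\mathbb R^{n_\nu}$. We write $X=X^1\times\cdots\times X^N\subseteq\mathbb R^n$ and $x=(x^\nu,x^{-\nu})$, where $x^{-\nu}$ collects the strategies of the other leaders. Suppose that the follower has a unique optimal response $y(x)$ to each $x$. If leader $\nu$ has the objective function $\theta_\nu(x,y)$, put
$$\Theta_\nu(x):=\theta_\nu(x,y(x)).$$
The equilibrium concept of [3, Definition 2.1] then takes the following form.

**Definition 2.1.** *A tuple $x\in X$ is a L/F Nash equilibrium iff, for every $\nu$, the strategy $x^\nu$ minimizes $\Theta_\nu(\cdot,x^{-\nu})$ over $X^\nu$.*

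### 2.2 Variational Inequality

Let $S\subseteq\mathbb R^n$ be nonempty, closed and convex, and let $F:\mathbb R^n\to\mathbb R^n$. A point $x\in S$ solves VI$(S,F)$ iff
$$F(x)^T(z-x)\ge0\quad\text{for all } z\in S.$$

**Definition 2.2.** *The mapping $F$ is*

(a) *strictly monotone on $S$ iff $[F(x)-F(z)]^T(x-z)>0$ for all distinct $x,z\in S$;*

(b) *strongly monotone on $S$ with modulus $\alpha>0$ iff $[F(x)-F(z)]^T(x-z)\ge\alpha\|x-z\|^2$ for all $x,z\in S$.*

We use the minimum principle, the basic properties of the projection, and Banach's contraction principle; see, for example, [13].

**Proposition 2.1.** *A point $x\in S$ minimizes a differentiable convex function $f$ over $S$ if and only if $\nabla f(x)^T(z-x)\ge0$ for all $z\in S$.*

**Proposition 2.2.** *The Euclidean projection $\Pi_S$ satisfies $(\Pi_S(u)-u)^T(z-\Pi_S(u))\ge0$ and $\|\Pi_S(u)-\Pi_S(v)\|\le\|u-v\|$ for all $u,v\in\mathbb R^n$ and $z\in S$.*

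**Proposition 2.3.** *A mapping of a nonempty closed subset of $\mathbb R^n$ into itself with Lipschitz constant less than $1$ has a fixed point.*

## 3 Multi-Leader-Follower Games with Special Structure

We consider the following game from [3].

**Leader $\nu$'s Problem** ($\nu=1,\dots,N$).
$$\underset{x^\nu}{\text{minimize}}\quad \omega_\nu(x^\nu,x^{-\nu})+(x^\nu)^TD_\nu y\qquad\text{subject to}\quad x^\nu\in X^\nu.$$

**Follower's Problem.**
$$\underset{y}{\text{minimize}}\quad \psi(y)-x^TDy\qquad\text{subject to}\quad y\in\mathcal Y.$$

Here $D\in\mathbb R^{n\times m}$ has the block rows $D_1,\dots,D_N$, so that $x^TDy=\sum_\nu(x^\nu)^TD_\nu y$. In this section and the next, we assume the following.

- Each $X^\nu$ is nonempty, closed and convex.
- Each $\omega_\nu:\mathbb R^n\to\mathbb R$ is a $C^2$ function that is convex in $x^\nu$.
- $\psi(y)=\frac12y^TBy+c^Ty$, with $B$ symmetric and positive definite.
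- $\mathcal Y=\{y\in\mathbb R^m: Ay+a=0\}$ is nonempty.

These assumptions hold in [3], where the nonempty sets $X^\nu$ are given by smooth convex inequalities and affine equations, and $A$ has full row rank.

For every $x\in\mathbb R^n$, whether or not it lies in $X$, the follower's objective is strictly convex and coercive. It therefore has a unique minimizer $y(x)$ on $\mathcal Y$, characterized by
$$Ay+a=0,\qquad By+c-D^Tx\perp\ker A.$$
These conditions are preserved under affine combinations of pairs $(x,y)$, so $y(\cdot)$ is affine. Hence
$$Dy(x)=Mx+b$$
for some $M\in\mathbb R^{n\times n}$ and $b\in\mathbb R^n$, whose values we shall not need.

Let $M_\nu\in\mathbb R^{n_\nu\times n_\nu}$ be the $\nu$th diagonal block of $M$, and let $\Lambda=\operatorname{diag}(M_1,\dots,M_N)$. The leaders' objective functions become
$$\Theta_\nu(x)=\omega_\nu(x)+(x^\nu)^T(Mx+b)^\nu.\tag{1}$$
Define $F_0(x):=(\nabla_{x^\nu}\omega_\nu(x))_{\nu=1}^N$ and $F(x):=(\nabla_{x^\nu}\Theta_\nu(x))_{\nu=1}^N$. By the product rule,
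$$F(x)=F_0(x)+Mx+b+\Lambda^Tx.\tag{2}$$

## 4 Existence and Uniqueness of L/F Nash Equilibrium

The following lemma contains all that we need to know about the game.

**Lemma 4.1.** *The L/F Nash equilibria are exactly the solutions of VI$(X,F)$, and*
$$[F(x)-F(z)]^T(x-z)\ \ge\ [F_0(x)-F_0(z)]^T(x-z)\quad\text{for all }x,z\in\mathbb R^n.$$

*Proof.* Facing $x$, the follower does at least as well with $y(x)$ as with $y(0)$. Facing $0$, the reverse holds. These two facts give, respectively, the two inequalities in
$$x^TMx=x^TD\,[y(x)-y(0)]\ \ge\ \psi(y(x))-\psi(y(0))\ \ge\ 0\qquad\text{for all }x\in\mathbb R^n.\tag{3}$$
Taking $x$ to vanish outside block $\nu$, we see that the quadratic form of each $M_\nu$ is nonnegative, and hence so is that of $\Lambda$. The asserted inequality now follows from (2).

Moreover, by (1), $\Theta_\nu(\cdot,x^{-\nu})$ is the sum of a convex function, the nonnegative quadratic form of $M_\nu$, and a linear function, so it is convex. By Proposition 2.1, $x\in X$ is an equilibrium if and only if
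$$\nabla_{x^\nu}\Theta_\nu(x)^T(z^\nu-x^\nu)\ge0\quad\text{for all }\nu\text{ and all }z^\nu\in X^\nu.$$
Summing over $\nu$ gives VI$(X,F)$. Conversely, these inequalities follow from the VI by letting $z$ differ from $x$ in one block only. □

**Theorem 4.1.** *Under the assumptions of Section 3, if $F_0$ is strictly monotone on $X$, then there is at most one L/F Nash equilibrium.*

*Proof.* By Lemma 4.1, two equilibria $x$ and $z$ satisfy $F(x)^T(z-x)\ge0$ and $F(z)^T(x-z)\ge0$. Adding these and using the lemma again, we get
$$0\ \ge\ [F(x)-F(z)]^T(x-z)\ \ge\ [F_0(x)-F_0(z)]^T(x-z).$$
Hence $x=z$. □

**Theorem 4.2.** *Under the assumptions of Section 3, if $F_0$ is strongly monotone on $X$, then there is exactly one L/F Nash equilibrium.*

*Proof.* By Theorem 4.1, only existence remains. By Lemma 4.1, $F$ is strongly monotone on $X$, say with modulus $\alpha$. Fix $\bar x\in X$ and put
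$$R=2\|F(\bar x)\|/\alpha,\qquad K=\{x\in X:\|x-\bar x\|\le R\}.$$
The $C^1$ mapping $F$ has a Lipschitz constant $L\ge\alpha$ on the compact convex set $K$. Let $t=\alpha/L^2$, $\kappa=1-t\alpha/2\in(0,1)$, and $G(x)=x-tF(x)$. For $x,z\in K$,
$$\|G(x)-G(z)\|^2\le(1-2t\alpha+t^2L^2)\|x-z\|^2=(1-t\alpha)\|x-z\|^2\le\kappa^2\|x-z\|^2.$$
Since $\Pi_X$ is nonexpansive and fixes $\bar x$, we also have
$$\|\Pi_X(G(x))-\bar x\|\le\|G(x)-G(\bar x)\|+t\|F(\bar x)\|\le\kappa R+t\alpha R/2=R.$$
Thus $\Pi_X\circ G$ is a contraction of $K$ into itself, and it has a fixed point $x^*$ by Proposition 2.3. Proposition 2.2 with $u=G(x^*)$ gives $tF(x^*)^T(z-x^*)\ge0$ for all $z\in X$. By Lemma 4.1, $x^*$ is an equilibrium. □

**Remark 4.1.** The case $N=2$ gives [3, Theorems 4.1 and 4.2]. The set $X$ may be unbounded, and $F_0$ need not be globally Lipschitz continuous. The block matrix analyzed in [3, Lemma 4.1] is our $M+\Lambda^T$. Inequality (3) explains its positive semidefiniteness without reference to its entries: it is a consequence of the follower's optimality.

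## 5 Illustrative Examples

The proof is complete, and the examples below only indicate the scope of the theorems. The first is the electricity market of [3, Section 5].

**Example 5.1.** Firm $\nu=1,2$ submits a bid $\rho_i^\nu\in[0,\xi_i^\nu]$ at each of finitely many nodes $i$, and minimizes
$$\tfrac12\sum_i\zeta_i^\nu(\rho_i^\nu)^2-(\rho^\nu)^Tq^\nu.$$
The ISO chooses quantities $q=(q^1,q^2)$ with $\sum_iq_i^\nu=a^\nu$, $\nu=1,2$, to minimize $\psi(q)+\rho^Tq$, where
$$\psi(q)=\sum_i\Big[\frac{\beta_i}2(q_i^1+q_i^2)^2+\frac{\varepsilon_i}2\Big(\frac{q_i^1}{a^1}-\frac{q_i^2}{a^2}\Big)^2-\alpha_i(q_i^1+q_i^2)\Big].$$
All parameters are positive. The quadratic part of $\psi$ is then nonnegative and vanishes only at $q=0$, so the game has the form of Section 3 with $D=-I$. The mapping $F_0(\rho)=(\zeta_i^\nu\rho_i^\nu)_{\nu,i}$ is strongly monotone with modulus $\min_{\nu,i}\zeta_i^\nu$. By Theorem 4.2, the market has exactly one equilibrium.

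Hu and Fukushima point out that their method does not carry over directly to a follower with inequality constraints [3, Remark 5.2]. The next example shows that Theorem 4.2 itself fails there.

**Example 5.2.** Let two leaders choose $s\ge0$ and $u\in\mathbb R$, and let
$$\omega_1=\tfrac13s^2-8s+su,\qquad \omega_2=\tfrac12u^2-u(s-4),\qquad D_1=1,\quad D_2=0,\qquad\psi(y)=\tfrac12y^2.$$
Then $F_0(s,u)=(\frac23s-8+u,\ u-s+4)$ is strongly monotone with modulus $2/3$. Replace the follower's affine set by $\mathcal Y=\{y\in\mathbb R:y\le4\}$. The response is $y=\min\{s,4\}$, so for $s\ge0$,
$$\Theta_1(s,u)=su-12+\min\big\{\tfrac43(s-3)^2,\ \tfrac13(s-6)^2\big\}.$$
The last term is nonnegative and vanishes exactly at $s=3$ and $s=6$. At an equilibrium, the optimality of leader 2 forces $u=s-4$. If $s>4$, then $u>0$, and leader 1 gains by moving to $3$. If $s<4$, then $u<0$, and leader 1 gains by moving to $6$. If $s=4$, then $u=0$, and either move is a gain. Hence no equilibrium exists.

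## 6 Conclusions

We have proved the theorems of Hu and Fukushima, namely uniqueness under strict monotonicity and unique existence under strong monotonicity, for their class of games with any number of leaders. Only two properties of the follower enter the argument: the response is affine, and it is optimal. Together they give (3), which replaces the explicit KKT solution, the Hessian calculations and the block factorization. When an inequality constraint destroys the first property, an equilibrium need not exist.

## References

1. Nash, J.F.: Non-cooperative games. Ann. Math. **54**, 286–295 (1951)
2. Pang, J.S., Fukushima, M.: Quasi-variational inequalities, generalized Nash equilibria, and multi-leader-follower games. Comput. Manag. Sci. **2**, 21–56 (2005)
3. Hu, M., Fukushima, M.: Variational inequality formulation of a class of multi-leader-follower games. J. Optim. Theory Appl. **151**, 455–473 (2011)
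4. Hu, M., Fukushima, M.: Existence, uniqueness, and computation of robust Nash equilibria in a class of multi-leader-follower games. SIAM J. Optim. **23**, 894–916 (2013)
5. Hu, M., Fukushima, M.: Multi-leader-follower games: models, methods and applications. J. Oper. Res. Soc. Japan **58**, 1–23 (2015)
6. Herty, M., Steffensen, S., Thünen, A.: Solving quadratic multi-leader-follower games by smoothing the follower's best response. arXiv:1808.07941
7. Cui, S., Shanbhag, U.V.: On the computation of equilibria in monotone and potential stochastic hierarchical games. arXiv:2104.07860
8. Hori, A., Tsuyuguchi, D., Fukuda, E.H.: A method for multi-leader–multi-follower games by smoothing the followers' response function. arXiv:2311.18601
9. Mas-Colell, A., Whinston, M.D., Green, J.R.: Microeconomic Theory. Oxford University Press, New York (1995)
10. Rosen, J.B.: Existence and uniqueness of equilibrium points for concave $n$-person games. Econometrica **33**, 520–534 (1965)
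11. Lions, J.L., Stampacchia, G.: Variational inequalities. Commun. Pure Appl. Math. **20**, 493–519 (1967)
12. He, S., Xu, H.K.: Variational inequalities governed by boundedly Lipschitzian and strongly monotone operators. Fixed Point Theory **10**, 245–258 (2009)
13. Facchinei, F., Pang, J.S.: Finite-Dimensional Variational Inequalities and Complementarity Problems, Volume I. Springer, New York (2003)
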